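\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\UML}{\widehat{U}^{ML}_t}
\newcommand{\oW}{\overline{W}}
\newcommand{\oV}{\overline{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ricc}{Ricc}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof, and a Correction, of the Multilevel Error Bound\\[3pt] for Ensemble Kalman--Bucy Normalizing Constants}}
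\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article revisits the main theorem of Ruzayqat, Chada and Jasra on the ideal multilevel ensemble Kalman--Bucy filter (MLEnKBF) estimator of a log-normalizing constant. That theorem bounds the mean square error (MSE) by sampling terms plus the square $\Delta_L^2$ of the finest time step, and concludes that an MSE of $\cO(\epsilon^2)$ costs $\cO(\epsilon^{-2}\log(\epsilon)^2)$. We give a short, self-contained proof of the sampling bound and of the cost statement, for the original estimator and without the original stability assumptions. The MSE inequality cannot be proved as printed, because it is false: in every non-trivial model the squared discretization error has exact order $\Delta_L$. We determine the sample sizes for which the printed inequality holds, and prove it for them. We also prove it for all sample sizes once an explicit function of the data is added to the estimator.
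\\\\
\noindent\textbf{Keywords}: Multilevel Monte Carlo, Kalman--Bucy Filter, Normalizing Constant, Innovation Process, Strong Error
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a filtering problem one infers a hidden signal $\{X_t\}_{t\ge0}$ from a noisy record $\{Y_t\}_{t\ge0}$ \cite{BC09}. The normalizing constant (NC) of the filter is the likelihood of that record, so it is needed whenever models are compared or parameters fitted. For linear-Gaussian models in continuous time, its logarithm $U_t$ is an explicit functional of the Kalman--Bucy mean \cite{K69}. Crisan et al.\ \cite{CDJ21} estimate $U_t$ by evaluating this functional at the mean of an ensemble Kalman--Bucy filter (EnKBF).

Multilevel Monte Carlo (MLMC) \cite{G08,H01} lowers the cost of such estimators by spreading the samples over the time steps $\Delta_l=2^{-l}$, $0\le l\le L$, with $N_l$ samples on level $l$. Chada et al.\ \cite{CJY20} brought MLMC to the EnKBF and analyzed an ideal version with conditionally i.i.d.\ particles. Unbiased and localized variants followed in \cite{ACJ22,C25}. The work closest to ours is that of Ruzayqat et al.\ \cite{RCJ21}. Their Theorem 3.1 asserts that the ideal multilevel estimator $\UML$ satisfies
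\begin{equation}
\label{eq:claim}
\E\big[(\UML-U_t)^2\big]\le \sC\Bigg(\sum_{l=0}^L\frac{\Delta_l}{N_l}+\sum_{l=1}^L\sum_{q=1,q\ne l}^L\frac{\Delta_l\Delta_q}{N_lN_q}+\Delta_L^2\Bigg)
\end{equation}
for all $L\ge1$ and $N_0,\dots,N_L\ge2$, and that an MSE of $\cO(\epsilon^2)$ is reached at cost $\cO(\epsilon^{-2}\log(\epsilon)^2)$. Their argument splits each level difference into a martingale and two remainders. It estimates these coordinate by coordinate, using a weak error lemma and five lemmas from \cite{CJY20}. We know of no other proof, and of no earlier correction.

Our argument uses two facts. The ideal ensemble mean is exactly the discretized Kalman--Bucy mean plus $N^{-1/2}$ times a centred Gaussian process independent of the data. The log-likelihood is quadratic in the mean. Hence the sampling error on each level consists of one linear and one quadratic term. The linear terms are orthogonal across levels, and the quadratic terms are summed by a geometric series. The same expansion shows that the last term of \eqref{eq:claim} is too small.

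\subsection{Contributions}
The article establishes the following.
\begin{itemize}
\item The mean square sampling error of $\UML$ is at most $\sC\sum_l\Delta_l/N_l$, so the double sum in \eqref{eq:claim} is not needed. The proof uses no weak error estimate, no Marcinkiewicz--Zygmund inequality, no stability assumption and no lemma of \cite{CJY20,RCJ21}.
\item The cost $\cO(\epsilon^{-2}\log(\epsilon)^2)$ is attained by the unmodified estimator, with twice the usual number of levels.
\item Inequality \eqref{eq:claim} is false as a statement about all $L$ and $N_{0:L}$. We prove it on every set of these parameters on which it is true.
\item After adding a term that involves no particles to the estimator, \eqref{eq:claim} holds for all $L$ and $N_{0:L}$.
\end{itemize}
Several ingredients are known. The expansion of the log-likelihood along the innovation process is used in \cite[Section 3]{CDJ21}. First-order strong convergence of the Euler scheme under additive noise is classical \cite{KP92}, and is treated for this model in \cite{CJY20}. The square-root rate of Riemann sums for It\^o integrals is also classical, see Rootz\'en \cite{R80}. The added term is Milstein's correction in the commutative case \cite{KP92,M74}. We prove each of these in the form required.

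\subsection{Outline}
Section \ref{sec:model} sets up the filter and the particle systems. Section \ref{sec:NC} defines the estimators and states the results. Section \ref{sec:example} illustrates the rates on a scalar model, and Section \ref{sec:conc} concludes. The main proofs are in the Appendix.

\section{Model and Background}
\label{sec:model}
This section fixes the model and the ideal particle system of \cite{CJY20,RCJ21}. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|H\|_q=\E[|H|^q]^{1/q}$. As in those papers, $\E$ averages over both the data and the particles. A horizon $T\in\mathbb N$ is fixed, and $\sC$ denotes a finite constant that depends only on $T$ and the model.

\subsection{Kalman--Bucy Filters}
The signal $X_s\in\mathbb R^{d_x}$ and the observation $Y_s\in\mathbb R^{d_y}$ satisfy
\[
dX_s=AX_s\,ds+Q^{1/2}dW_s,\qquad dY_s=CX_s\,ds+R^{1/2}dV_s,\qquad Y_0=0.
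\]
Here $X_0\sim\mathcal N(\cM_0,\cP_0)$ and the standard Brownian motions $V,W$ are independent, and $Q^{1/2},R^{1/2}$ are symmetric and invertible. Let $\{\mathscr F_s\}$ be the filtration of $Y$ and put $S=C^\top R^{-1}C$.

We use the Kalman--Bucy theorem \cite{BC09} in the following form. The conditional mean $\cM_s$ and covariance $\cP_s$ of $X_s$ given $\mathscr F_s$ solve, for all $s\ge0$,
\begin{align}
d\cM_s&=(A-\cP_sS)\cM_s\,ds+\cP_sC^\top R^{-1}dY_s,\label{eq:kb}\\
\partial_s\cP_s&=\Ricc(\cP_s),\qquad \Ricc(P)=AP+PA^\top-PSP+Q,\label{eq:ricc}
\end{align}
and the innovation $B_s=R^{-1/2}\big(Y_s-\int_0^sC\cM_u\,du\big)$ is a standard $\{\mathscr F_s\}$-Brownian motion.

\subsection{Ensemble Kalman--Bucy Filters}
Let $(\zeta_0^i,\oV^i,\oW^i)$, $1\le i\le N$, be independent copies of $(X_0,V,W)$, independent of $Y$. On level $l$, write $\delta_kZ=Z_{(k+1)\Delta_l}-Z_{k\Delta_l}$ and $\tau^l_s=\lfloor s/\Delta_l\rfloor\Delta_l$. The ideal vanilla EnKBF starts from $\zeta^{i,l}_0=\zeta^i_0$ and $P^l_0=\cP_0$. With $F^l_{k\Delta_l}=A-P^l_{k\Delta_l}S$, it evolves by
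\begin{align}
\zeta^{i,l}_{(k+1)\Delta_l}&=(I+\Delta_lF^l_{k\Delta_l})\zeta^{i,l}_{k\Delta_l}+Q^{1/2}\delta_k\oW^i+P^l_{k\Delta_l}C^\top R^{-1}\big(\delta_kY-R^{1/2}\delta_k\oV^i\big),\label{eq:iid}\\
P^l_{(k+1)\Delta_l}&=P^l_{k\Delta_l}+\Delta_l\Ricc(P^l_{k\Delta_l})+\Delta_l^2F^l_{k\Delta_l}P^l_{k\Delta_l}(F^l_{k\Delta_l})^\top.\label{eq:cov}
\end{align}
Given $Y$, the particles are i.i.d.\ with covariance $P^l_{k\Delta_l}$ and mean $m^l_{k\Delta_l}$, where $m^l_0=\cM_0$ and
\begin{equation}
\label{eq:mean}
m^l_{(k+1)\Delta_l}=(I+\Delta_lF^l_{k\Delta_l})m^l_{k\Delta_l}+P^l_{k\Delta_l}C^\top R^{-1}\delta_kY.
\end{equation}
The ensemble mean is $m^{N,l}=N^{-1}\sum_i\zeta^{i,l}$.

\subsection{Multilevel EnKBFs}
The multilevel filter uses $L+1$ independent batches of inputs $(\zeta_0^i,\oV^i,\oW^i)$, of sizes $N_0,\dots,N_L$, and a single observation path. Batch $0$ drives \eqref{eq:iid} on level $0$. For $l\ge1$, batch $l$ drives \eqref{eq:iid} on both levels $l$ and $l-1$. The cost is $\sum_{l=0}^LN_l\Delta_l^{-1}$.

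\begin{rem}
The coupled i.i.d.\ system in \cite[Section 3.3]{RCJ21} is printed with the symbol $P^{N,l}$ in the gain. We read this as the deterministic matrix $P^l$, as in \cite[eq.\ (3.5)]{RCJ21} and \cite[Section 3]{CJY20}, since the particles would otherwise not be i.i.d. Remark \ref{rem:readings} shows that \eqref{eq:claim} also fails with the sample covariance in the gain.
\end{rem}

\section{Normalizing Constant Estimation}
\label{sec:NC}
We now define the estimators, describe the discretization error on one level, and state the multilevel theorem.

\subsection{Normalizing Constants}
For an adapted process $x$ and $t\in[0,T]$, let
\[
\Lambda_t(x)=\int_0^t\langle Cx_s,R^{-1}dY_s\rangle-\frac12\int_0^t\langle x_s,Sx_s\rangle\,ds.
\]
The log-NC, its discretization and its single-level estimator are
\[
U_t=\Lambda_t(\cM),\qquad U^l_t=\Lambda_t(m^l\circ\tau^l),\qquad \widehat U^{N,l}_t=\Lambda_t(m^{N,l}\circ\tau^l).
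\]
At grid times the last two are the left-point sums of \cite{RCJ21}, where all three symbols carry an overline. At other times the last step of the sum is shortened.

\subsection{Single-level EnKBF}
Put $t_k=\min(k\Delta_l,t)$ and $y_k=C^\top R^{-1}(Y_{t_{k+1}}-Y_{t_k})$, and define
\begin{equation}
\label{eq:gamma}
\Gamma^l_t=\frac12\sum_{k:\,k\Delta_l<t}\Big\{\langle y_k,P^l_{k\Delta_l}y_k\rangle-(t_{k+1}-t_k)\tr(P^l_{k\Delta_l}S)\Big\},\qquad
\kappa_t=\frac12\int_0^t\tr\big((\cP_sS)^2\big)ds.
\end{equation}
The term $\Gamma^l_t$ uses only the data increments and the matrices already present in \eqref{eq:iid}. It costs $\cO(\Delta_l^{-1})$ to compute.

\begin{proposition}
\label{prop:disc}
For all $t\in[0,T]$ and $l\in\mathbb N_0$,
\begin{align}
\big|\E[U^l_t-U_t]\big|&\le\sC\Delta_l,\label{eq:weak}\\
\|U^l_t+\Gamma^l_t-U_t\|_2&\le\sC\Delta_l,\label{eq:strong}\\
\big|\,\|U^l_t-U_t\|_2-\sqrt{\kappa_t\Delta_l}\,\big|&\le\sC\Delta_l.\label{eq:sharp}
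\end{align}
Moreover, $\kappa_t>0$ whenever $t>0$ and $C\ne0$.
\end{proposition}

The proof is in Appendix \ref{app:B}.

\subsection{Multilevel EnKBF}
Computing the $l$-th summand from batch $l$, we set
\[
\UML=\widehat U^{N_0,0}_t+\sum_{l=1}^L\big(\widehat U^{N_l,l}_t-\widehat U^{N_l,l-1}_t\big),\qquad v=\sum_{l=0}^L\frac{\Delta_l}{N_l}.
\]
The double sum in \eqref{eq:claim} is at most $v^2\le2v$. Up to the constant, the right side of \eqref{eq:claim} is therefore $v+\Delta_L^2$. The main result is proved in Appendix \ref{app:C}.

\begin{theorem}
\label{theo:main}
There is a $\sC<\infty$ such that, for all $t\in[0,T]$, $L\in\mathbb N_0$ and $N_0,\dots,N_L\ge1$,
\begin{align}
\E\big[(\UML-U^L_t)^2\big]&\le\sC v,\label{eq:a}\\
\E\big[(\UML+\Gamma^L_t-U_t)^2\big]&\le\sC(v+\Delta_L^2),\label{eq:b}\\
\big(\|\UML-U_t\|_2-\sqrt{\kappa_t\Delta_L}\big)^2&\le\sC(v+\Delta_L^2).\label{eq:c}
\end{align}
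For $\epsilon\in(0,1/2)$, each of the estimators $\UML$ and $\UML+\Gamma^L_t$ of $U_t$ attains an MSE of $\cO(\epsilon^2)$ at cost $\cO(\epsilon^{-2}\log(\epsilon)^2)$.
\end{theorem}

If $t=0$ or $C=0$, the left side of \eqref{eq:claim} is zero. The theorem settles all other cases.

\begin{corollary}
\label{cor}
Let $t\in(0,T]$ and $C\neq0$. Inequality \eqref{eq:claim} holds with a single constant on a set of parameters $(L,N_{0:L})$ if and only if $\Delta_L/(v+\Delta_L^2)$ is bounded on that set. In particular, no constant works for all parameters.
\end{corollary}

\begin{proof}
By \eqref{eq:c}, the ratios $\|\UML-U_t\|_2/\sqrt{v+\Delta_L^2}$ and $\sqrt{\kappa_t\Delta_L/(v+\Delta_L^2)}$ differ by a bounded amount, and $\kappa_t>0$. For the last assertion, take the $N_l$ so large that $v\le\Delta_L^2$ and let $L\to\infty$.
\end{proof}

\begin{rem}
The step of \cite{RCJ21} that fails is Lemma B.4. Its proof bounds $\E|\cM_s-m^l_{\tau^l_s}|^2$ by $\sC\Delta_l^2$, citing an estimate on expectations at grid times. Between grid times, however, $\cM$ moves with the innovation while $m^l\circ\tau^l$ stays fixed, and this contributes a term of order $s-\tau^l_s$.

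The rate $\Delta_L^2$ is valid for the squared bias when the bias is first averaged over the data. Indeed, $U^L_t$ is $\mathscr F_t$-measurable, so \eqref{eq:a} and \eqref{eq:weak} give
\[
\E\big[\mathrm{Var}(\UML\mid\mathscr F_t)\big]+\big(\E[\UML-U_t]\big)^2\le\sC(v+\Delta_L^2).
\]
\end{rem}

\begin{rem}
\label{rem:readings}
Two other readings of \eqref{eq:claim} also fail when $\kappa_t>0$.

(i) Suppose the expectation is conditional on $Y$, with an almost surely finite constant $\sC(Y)$. Fix $L$ and let $\min_lN_l\to\infty$. By \eqref{eq:a}, passing to a subsequence, $(U^L_t-U_t)^2\le\sC(Y)\Delta_L^2$ almost surely. Hence $(U^L_t-U_t)^2/\Delta_L\to0$ almost surely. These variables are bounded in $\mathbb L_2$ by \eqref{eq:lead} below, so their means tend to zero. This contradicts \eqref{eq:sharp}.

(ii) Suppose the gain in \eqref{eq:iid} uses the sample covariance, and fix the level. At step $k$, particle $i$ equals $c_k+M_k\omega^i$, where $\omega^i$ lists its initial value and Brownian increments. The pair $(c_k,M_k)$ is a polynomial in the data increments and the covariances used before step $k$. Apply the law of large numbers to the $\omega^i$ and use induction on $k$: the sample mean and covariance converge in probability to $m^l_{k\Delta_l}$ and $P^l_{k\Delta_l}$. So the estimator converges in probability to $U^L_t$ as $\min_lN_l\to\infty$. By Fatou's lemma, \eqref{eq:claim} would give $\|U^L_t-U_t\|_2^2\le\sC\Delta_L^2$, again contradicting \eqref{eq:sharp}.
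\end{rem}

\section{A Scalar Example}
\label{sec:example}
The analysis in \cite{RCJ21} assumes that the symmetric part of $A$ is negative definite and that $\sup_{k,l}|P^l_{k\Delta_l}|<\infty$. Our results need neither assumption. The following example shows that imposing them does not restore \eqref{eq:claim}.

Take $d_x=d_y=1$, $A=-1/2$, $C=R=1$, $Q=1/16$ and $\cP_0=p=(\sqrt5-2)/4$. The recursion \eqref{eq:cov} is the map
\[
P\mapsto\big(1-\Delta_l(\tfrac12+P)\big)^2P+\Delta_l\big(\tfrac1{16}+P^2\big).
\]
On $[0,1/4]$ this map is non-negative and at most $(1-\Delta_l/2)/4+\Delta_l/8=1/4$, so both assumptions hold. Since $\Ricc(p)=0$, we have $\cP_s=p$ for all $s$, and $\kappa_t=p^2t/2$. For integer $t$, formula \eqref{eq:J} below reads
\[
U^l_t-U_t=-\frac p2\sum_{k=0}^{t\Delta_l^{-1}-1}\big\{(\delta_kB)^2-\Delta_l\big\}+\cO(\Delta_l)\qquad\text{in }\mathbb L_2.
\]
The sum has $t/\Delta_l$ independent centred terms, each of variance $2\Delta_l^2$. The leading term thus has variance $p^2t\Delta_l/2$, and it does not depend on the number of particles.

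\section{Conclusion}
\label{sec:conc}
The sampling bound and the cost statement of \cite{RCJ21} follow from one Euler estimate and one quadratic expansion. In the MSE bound, either $\Delta_L^2$ must be replaced by $\Delta_L$, or $\Gamma^L_t$ must be added to the estimator. As in \cite{RCJ21}, the upper bounds concern the ideal system on a fixed time interval. We do not obtain bounds uniform in the level for the interacting filter, whose gain is random. That remains a natural next question, as does the behaviour of $\Gamma^L_t$ when it is computed from sample covariances.

\section*{Appendix}
\appendix

\section{Analysis for the Euler Scheme}
\label{app:A}
This appendix contains the only approximation lemma we need. Appendix \ref{app:B} applies it to the discretization error, and Appendix \ref{app:C} to the sampling error.

Replacing $(Y,C)$ by $(R^{-1/2}Y,R^{-1/2}C)$, we may assume $R=I$. Then $S=C^\top C$ and $dY_s=C\cM_s\,ds+dB_s$. We consider one batch of size $N$ and enlarge $\{\mathscr F_s\}$ by its initial values and Brownian motions. By independence, $B$ remains a Brownian motion. We drop the index $l$ from $\Delta_l$, $\tau^l$ and $F^l$ when it is clear.

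For a random variable or an adapted process, $H=\cO(a)$ means that $\sup_{s\le T}\|H_s\|_q\le\sC_qa$ for every $q\in[2,\infty)$, with $\sC_q$ independent of $l$, $N$ and $t$. By H\"older's inequality, $\cO(a)\cO(b)=\cO(ab)$. Call an It\^o process \emph{regular} if its initial value, drift and diffusion coefficient are $\cO(1)$. For regular $z$ and adapted $H=\cO(a)$,
\begin{equation}
\label{eq:rules}
\int_0^sH_u\,dz_u=\cO(a),\qquad z_s-z_{\tau_s}=\cO(\Delta^{1/2}),\qquad\int_0^sH_{\tau_u}(z_u-z_{\tau_u})\,du=\cO(a\Delta).
\end{equation}
The first two rules follow from the Minkowski and Burkholder--Davis--Gundy inequalities. For the third, integration by parts on each grid cell turns the integral into $\int_0^s\big(\min(\tau_u+\Delta,s)-u\big)H_{\tau_u}\,dz_u$, to which the first rule applies.

Put
\[
(G_0,\oV,\oW)=N^{-1/2}\sum_{i=1}^N\big(\zeta^i_0-\cM_0,\oV^i,\oW^i\big).
\]
This triple is independent of $Y$ and has the law of $(X_0-\cM_0,V,W)$ for every $N$. Consider the linear equation and its Euler scheme
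\begin{align}
dx_s&=(A-\cP_sS)x_s\,ds+dw_s+\cP_sC^\top dz_s,\label{eq:x}\\
dx^l_s&=F_{\tau_s}x^l_{\tau_s}\,ds+dw_s+P^l_{\tau_s}C^\top dz_s,\qquad x^l_0=x_0.\label{eq:xl}
\end{align}
For $(x_0,w,z)=(\cM_0,0,Y)$ the solutions are $\cM$ and an extension of $m^l$ to all times. For $(x_0,w,z)=(G_0,Q^{1/2}\oW,-\oV)$ we call them $G$ and $G^l$; these are centred and independent of $Y$. In both cases $x$ is a continuous Gaussian process whose law does not depend on $l$ or $N$, so $x$ and $z$ are regular. Averaging \eqref{eq:iid} over $i$ gives
\begin{equation}
\label{eq:split}
m^{N,l}_{\tau_s}=m^l_{\tau_s}+N^{-1/2}G^l_{\tau_s}.
\end{equation}

\begin{lem}
\label{lem:euler}
We have $P^l_{\tau_s}-\cP_s=\cO(\Delta)$. In both cases above, $x^l_s-x_s=\cO(\Delta)$, and hence $x^l_{\tau_s}-x_s=\cO(\Delta^{1/2})$.
\end{lem}

\begin{proof}
Let $d_k=|P^l_{k\Delta}-\cP_{k\Delta}|$ for $k\Delta\le T$. The function $\cP$ is smooth on $[0,T]$, and the right side of \eqref{eq:cov} is a polynomial. Comparing \eqref{eq:cov} with the Taylor expansion of $\cP$ gives a constant $K$, independent of $k$ and $l$, such that
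\[
d_{k+1}\le(1+K\Delta)d_k+K\Delta^2\qquad\text{whenever }d_k\le1.
\]
If $\Delta e^{KT}\le1$, induction from $d_0=0$ yields $d_k\le\Delta\{(1+K\Delta)^k-1\}\le\Delta e^{KT}\le1$. The finitely many other levels only affect the constant. Since $\cP$ is Lipschitz, the first claim follows.

Subtracting \eqref{eq:xl} from \eqref{eq:x},
\[
x_s-x^l_s=\int_0^sF_{\tau_u}(x_{\tau_u}-x^l_{\tau_u})\,du+\int_0^sF_{\tau_u}(x_u-x_{\tau_u})\,du+\int_0^s(\cP_u-P^l_{\tau_u})C^\top(dz_u-Cx_u\,du).
\]
By the first claim and \eqref{eq:rules}, $F$ is bounded and the last two integrals are $\cO(\Delta)$. The finite function $f(s)=\sup_{u\le s}\|x_u-x^l_u\|_q$ therefore satisfies $f(s)\le\sC_q\Delta+\sC\int_0^sf(u)\,du$. Gr\"onwall's lemma gives the second claim, and the second rule in \eqref{eq:rules} then gives the third.
\end{proof}

\section{Analysis for the Discretized NC}
\label{app:B}
Substituting $dY_s=C\cM_s\,ds+dB_s$ in $\Lambda_t$ and completing the square gives, as in \cite{CDJ21},
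\begin{equation}
\label{eq:square}
\Lambda_t(x)-U_t=\int_0^t\langle C(x_s-\cM_s),dB_s\rangle-\frac12\int_0^t|C(x_s-\cM_s)|^2ds.
\end{equation}
Put $e^l_s=C(m^l_{\tau_s}-\cM_s)$, which is $\cO(\Delta^{1/2})$ by Lemma \ref{lem:euler}. Then
\begin{equation}
\label{eq:lead}
U^l_t-U_t=\int_0^t\langle e^l_s,dB_s\rangle+\cO(\Delta)=\cO(\Delta^{1/2}).
\end{equation}
The sampling bound \eqref{eq:a} and the cost statement for $\UML$ need nothing further from this appendix.

\begin{proof}[Proof of Proposition \ref{prop:disc}]
The stochastic integral in \eqref{eq:lead} is centred, which proves \eqref{eq:weak}.

Let $h_s=CP^l_{\tau_s}C^\top(Y_s-Y_{\tau_s})$, so that $h=\cO(\Delta^{1/2})$. By \eqref{eq:xl}, $C(m^l_s-m^l_{\tau_s})=h_s+\cO(\Delta)$. By Lemma \ref{lem:euler}, $m^l_s-\cM_s=\cO(\Delta)$. Hence $e^l=-h+\cO(\Delta)$, and \eqref{eq:lead} becomes
\begin{equation}
\label{eq:h}
U^l_t-U_t=-\int_0^t\langle h_s,dB_s\rangle+\cO(\Delta).
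\end{equation}
The matrix $CP^l_{\tau_s}C^\top$ is symmetric, so It\^o's formula on each cell shows that $\Gamma^l_t=\int_0^t\langle h_s,dY_s\rangle$. Adding this to \eqref{eq:h},
\[
U^l_t+\Gamma^l_t-U_t=\int_0^t\langle h_s,C\cM_{\tau_s}\rangle\,ds+\int_0^t\langle h_s,C(\cM_s-\cM_{\tau_s})\rangle\,ds+\cO(\Delta).
\]
The first integral is $\cO(\Delta)$ by the third rule in \eqref{eq:rules} with $z=Y$. The second integrand is a product of two $\cO(\Delta^{1/2})$ factors. This proves \eqref{eq:strong}.

Next, $h_s=C\cP_sC^\top(B_s-B_{\tau_s})+\cO(\Delta)$, so \eqref{eq:h} gives
\begin{equation}
\label{eq:J}
U^l_t-U_t=-J+\cO(\Delta),\qquad J=\int_0^t\langle C\cP_sC^\top(B_s-B_{\tau_s}),dB_s\rangle.
\end{equation}
By the It\^o isometry, $\E[J^2]=\int_0^t(s-\tau_s)\phi(s)\,ds$, where $\phi(s)=|C\cP_sC^\top|^2=\tr((\cP_sS)^2)$. The function $\phi$ is Lipschitz. The function $s-\tau_s-\Delta/2$ is bounded by $\Delta$ and integrates to zero over each complete cell. Hence $\E[J^2]=\kappa_t\Delta+\cO(\Delta^2)$, and \eqref{eq:sharp} follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

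Finally, suppose $t>0$ and $\kappa_t=0$. Then $C\cP_sC^\top=0$ on $[0,t]$, and so $\cP_sC^\top=0$ because $\cP_s$ is positive semidefinite. By \eqref{eq:ricc}, $0=\partial_s(C\cP_sC^\top)=CQC^\top$, which forces $C=0$.
\end{proof}

\section{Analysis for the Ideal MLEnKBF NC Estimator}
\label{app:C}

\subsection{Error of a level difference}
Put $g^l_s=CG^l_{\tau^l_s}$. Apply \eqref{eq:square} to $m^{N,l}\circ\tau^l$ and to $m^l\circ\tau^l$, and subtract. By \eqref{eq:split}, the result is the exact formula
\begin{equation}
\label{eq:two}
\widehat U^{N,l}_t-U^l_t=\frac{\alpha^l}{\sqrt N}-\frac{\beta^l}{N},\qquad
\alpha^l=\int_0^t\langle g^l_s,dB_s-e^l_s\,ds\rangle,\qquad\beta^l=\frac12\int_0^t|g^l_s|^2ds.
\end{equation}

\begin{lem}
\label{lem:level}
Set $\alpha^{-1}=\beta^{-1}=0$, and let levels $l$ and $l-1$ be driven by the same batch. For every $l\ge0$, both $\alpha^l-\alpha^{l-1}$ and $\beta^l-\beta^{l-1}$ are $\cO(\Delta_l^{1/2})$, and $\E[\alpha^l\mid\mathscr F_t]=0$.
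\end{lem}

\begin{proof}
Lemma \ref{lem:euler} gives $g^l=CG+\cO(\Delta_l^{1/2})$ and $e^l=\cO(\Delta_l^{1/2})$. Therefore
\[
\alpha^l=\int_0^t\langle CG_s,dB_s\rangle+\cO(\Delta_l^{1/2}),\qquad\beta^l=\frac12\int_0^t|CG_s|^2ds+\cO(\Delta_l^{1/2}).
\]
The leading terms are $\cO(1)$, which covers $l=0$. They do not depend on the level, so they cancel in the differences when $l\ge1$. Lastly, $\alpha^l$ is a finite linear combination, with $\mathscr F_t$-measurable coefficients, of the coordinates of the vectors $G^l_{k\Delta_l}$. These vectors are centred and independent of $Y$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}
\begin{proof}
Let $a_l=\alpha^l-\alpha^{l-1}$ and $b_l=\beta^l-\beta^{l-1}$, both computed from batch $l$. The $U^l_t$ telescope, so \eqref{eq:two} gives
\[
\UML-U^L_t=\sum_{l=0}^L\frac{a_l}{\sqrt{N_l}}-\sum_{l=0}^L\frac{b_l}{N_l}.
\]
Given $\mathscr F_t$, the $a_l$ are independent and centred, so they are orthogonal in $\mathbb L_2$. By Lemma \ref{lem:level}, the first sum has second moment at most $\sC v$. For the second sum, the triangle inequality and $N_j\ge1$ give
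\[
\Big\|\sum_{l=0}^L\frac{b_l}{N_l}\Big\|_2^2\le\sC\Big(\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}\Big)^2\le2\sC\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}\sum_{j=l}^\infty\Delta_j^{1/2}=\frac{2\sC}{1-2^{-1/2}}\,v.
\]
This proves \eqref{eq:a}. Combining \eqref{eq:a} with \eqref{eq:strong} gives \eqref{eq:b}, and combining it with \eqref{eq:sharp} gives \eqref{eq:c}.

For the cost, take $N_l=1+\lceil\epsilon^{-2}(L+1)\Delta_l\rceil$. Then
\[
v\le\epsilon^2,\qquad\sum_{l=0}^LN_l\Delta_l^{-1}\le\epsilon^{-2}(L+1)^2+2^{L+2}.
\]
By \eqref{eq:a} and \eqref{eq:lead}, the MSE of $\UML$ is at most $\sC(v+\Delta_L)$, and we choose $L=\lceil2\log_2(1/\epsilon)\rceil$. For $\UML+\Gamma^L_t$ we use \eqref{eq:b} and choose $L=\lceil\log_2(1/\epsilon)\rceil$. In both cases the MSE is $\cO(\epsilon^2)$ and the cost is $\cO(\epsilon^{-2}\log(\epsilon)^2)$.
\end{proof}

\end{document}
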